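# The Value of a Privacy Demand: Federated Learning with Arbitrary Heterogeneous Privacy Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with heterogeneous differential privacy (DP), each client chooses its own guarantee or opts out. We ask what these choices are worth across all statistical tasks, when a client may demand any set of $(\epsilon,\delta)$ guarantees, including a whole privacy curve. We attach to a demand its *exposure* $z(u)=\min\{1,\inf(\epsilon+\delta/u)\}$, for $0<u\le1$. We show that a client with exposure $z'$ is worth $\inf_u z'(u)/z(u)$ clients with exposure $z$, and that these values add over clients. The resulting sums, together with the number of opt-outs, determine whether one population can replace another in every task.

We assume i.i.d. client datasets, public demands, and a trusted, computationally unbounded server. Every demanded $\delta$ is at least $2^{-\Lambda}$, and the private clients have bounded-$\epsilon$ guarantees whose $\delta$'s sum to at most $\Lambda^{-2}$. The characterization is tight up to a factor $\exp(O(\sqrt{\Lambda\log\Lambda}))$ in population size. For $N$ clients and inverse-polynomial $\delta$, this is $N^{o(1)}$. The factor improves to $\mathrm{poly}(\Lambda)$ for single pairs $(\epsilon_i,\delta_i)$ and for menus of fixed size. The lower bound rests on a task that tests all scales of a privacy curve on the same clients, so that clients with complementary demands cannot cover for each other.

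## 1 Introduction

Federated learning (FL) trains a model on data held by many clients [1], and differential privacy (DP) limits what that model reveals about each of them [2]. Clients disagree about how much protection they need. Aldaghri, Mahdavifar and Beirami [3] therefore let each client choose a pair $(\epsilon_i,\delta_i)$ or opt out. They derive the best aggregation and personalization rules for noisy updates in a Gaussian linear model, and observe that a few lenient clients can improve accuracy considerably. Behind their work is a general question: how much does a given mix of privacy choices allow a server to learn?

Heterogeneous DP goes back to [4, 5]. Its sharpest results concern mean estimation with one parameter $\epsilon_i$ per client [6, 7, 8, 9]. Cyffers and Ziani [9] leave open both other learning problems and other privacy notions. The second issue matters because privacy is now usually accounted for by a curve $\delta(\epsilon)$ [10, 11], and mechanisms calibrated to the same individual pair can expose a client to quite different risks [12].

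A separate line of work converts one uniform guarantee into another for arbitrary statistical tasks. Subsampling scales $\epsilon$ and $\delta$ down together [10]. Bun et al. [13] reach any target pair from a weak one at a roughly quadratic cost in sample size. Blanc, Pires and Pitassi [14] show that all privacy measures obeying four axioms are equivalent up to polynomial factors. Since these equivalences lose a polynomial factor, they leave the exchange rate between two demands undetermined. They also do not treat mixed populations.

We determine the exchange rate for arbitrary curves and arbitrary mixtures, up to a subpolynomial factor and under the assumptions of Section 2. Two operations account for every conversion that works for all tasks. The first is subsampling. The second is a filter that removes rare large privacy losses, so that a client sampled with probability $p$ essentially never loses much more than $p$.

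### Organization & Contributions

- In Section 2, we define demands, their exposure, and the value of a population.
- In Section 3, we state the characterization (Theorem 1). For two uniform populations it gives the sample cost of converting one privacy curve into another, up to a $\mathrm{poly}(\Lambda)$ factor (Corollary 2).
- In Section 4, we present SampleFilter, which transfers a private algorithm from one population to another.
- In Section 5, we evaluate the formula in several cases. The interior of a privacy curve can change the required number of clients polynomially.

All proofs are in the appendix.

## 2 Privacy Demands within Federated Learning

**Federated learning:** Client $i$ holds a record $x_i$, which stands for its entire dataset. Records are i.i.d. from an unknown distribution $P$. This allows data heterogeneity of the kind in [3], where a client first draws its own parameter and then draws data from it. A trusted server releases $M(x)$. Record and output spaces are countable, and $M(x)(E)$ denotes the probability of an event $E$.

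**Privacy demands:** An algorithm is $(\epsilon,\delta)$-DP *for client $i$* if

$$M(x)(E)\le e^{\epsilon}M(x')(E)+\delta$$

for all $E$ and all $x,x'$ that differ only in record $i$. A *demand* is a set of pairs $(\epsilon,\delta)$, all of which must hold for that client. A client that *opts out* has the empty demand, and the other clients are *private*. A *population* $\Pi$ is a finite, public list of demands. We write $o(\Pi)$ for its number of opt-outs, and $m\Pi$ for the union of $m$ copies of $\Pi$.

**Standing assumptions:** Fix a constant $\epsilon_0\ge1$ and an integer $\Lambda$ that is large enough in terms of $\epsilon_0$. Implied constants may depend on $\epsilon_0$. Every demanded pair has $\epsilon\ge0$ and $2^{-\Lambda}\le\delta\le1$. Pure and Gaussian DP are thus covered only up to an additive slack of $2^{-\Lambda}$. A population is *admissible* if each private client $i$ demands some pair $(\epsilon,\delta_i)$ with $\epsilon\le\epsilon_0$, and $\sum_i\delta_i\le\Lambda^{-2}$. This is the usual convention $\delta\ll1/N$.

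### Proposed Setup: Comparing Populations

**Tasks and simulation:** A *task* is a family of distributions $P$, each with a set of correct outputs. A population *solves* it with probability $q$ if some algorithm meeting all its demands is correct with probability at least $q$ for every $P$ in the family.

We say that $\Pi'$ *simulates* $\Pi$ with error $\eta$ if the following holds. For every algorithm $A$ meeting the demands of $\Pi$, there is an algorithm meeting those of $\Pi'$ whose output law is within total variation distance $\eta$ of that of $A$, for every $P$. Simulation preserves the expectation of every $[0,1]$-valued loss up to $\eta$. This includes the loss of a new client that personalizes the released model.

**Exposure and value:** The *exposure* of a demand $\mathcal D$ is

$$z(u)=\min\Big\{1,\ \inf_{(\epsilon,\delta)\in\mathcal D}\big(\epsilon+\delta/u\big)\Big\},\qquad 0<u\le1 .$$

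Roughly, $z(u)$ is the relative change that the client tolerates in an event of probability $u$, capped at one. An opt-out has $z\equiv1$. For a population with exposures $z_i$, define

$$w(z_i\mid z)=\inf_{0<u\le1}\frac{z_i(u)}{z(u)},\qquad V_\Pi(z)=\sum_{i\in\Pi}w(z_i\mid z).$$

We call $V_\Pi(z)$ the *value* of $\Pi$ in units of $z$. All exposures equal one near zero, so $w\le1$.

## 3 Analyzing Heterogeneous Privacy Across All Tasks

### 3.1 The Characterization

Given $\Gamma\ge1$, say that $\Pi'$ *covers* $\Pi$ if $o(\Pi')\ge o(\Pi)$ and

$$V_{\Pi'}(z)\ge V_\Pi(z)$$

for every exposure $z$ of a private client of $\Pi$ with $z(1)V_\Pi(z)\ge1/\Gamma$. The last restriction only discards groups that are too strict to affect the output.

**Theorem 1 (Comparison of populations).** *There is a constant $C$ such that the following holds. Let $\Pi,\Pi'$ be admissible, and let $\Gamma=\lceil\exp(C\sqrt{\Lambda\log\Lambda})\rceil$.*

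*(a) If $\Pi'$ covers $\Pi$, then $\Gamma\Pi'$ simulates $\Pi$ with error $O(1/\Lambda)$.*

*(b) Otherwise, there is a task that $\Gamma^2\Pi$ solves with probability $0.9$ and that $\Pi'$ cannot solve with probability $0.6$.*

*Both statements also hold with $\Gamma=\Lambda^{C}$ if each private client of $\Pi$ demands a single pair. They hold with $\Gamma=\Lambda^{Ck}$ if the two populations use at most $k$ distinct demands, for fixed $k$ and large $\Lambda$.*

The general factor is $N^{o(1)}$ whenever $\Lambda\le(\log N)^{3/2}$. This allows the slack $2^{-\Lambda}$ to be smaller than every inverse polynomial.

**Corollary 2 (Exchange rate between two curves).** *Let two demands have exposures $z$ and $z'$, and put $\rho=\sup_u z(u)/z'(u)$. Suppose that $n\ge\Lambda^{24}/z(1)$ private clients with the first demand form an admissible population.*

*Then any $n'\ge\Lambda^3\rho n$ clients with the second demand simulate them with error $O(1/\Lambda)$. Conversely, the $n$ clients solve with probability $0.9$ a task that $n'\le\rho n/(2\Lambda^{24})$ clients with the second demand cannot solve with probability $0.6$.*

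### 3.2 The Task Behind the Lower Bound

In $V_\Pi$, the infimum over $u$ is taken separately for each client. Testing each scale $u$ with a different task would not prove (b), because the server could assign each task to the clients that are lenient at that scale.

We use a tree whose nodes at depth $j$ each contain a fraction $u_j$ of the leaves. Each leaf carries a secret bit, and the task is to report any leaf together with its bit. Each node has a set of holders whose size is proportional to $1/z(u_j)$, and these sets are nested along paths. A client that is strict at scale $u_j$ can be erased at depth $j$ almost unnoticed. At the end of a path, every client that is strict at some scale has been erased.

The difficult part is to solve this task with exposure $z$. On an adversarial dataset, one client may be pivotal for very many nodes. We prevent this with a recursive supermodular potential, whose change at a node pays for the total change at its children. The proof uses Topkis's monotonicity argument for optimizers [18] and replicated secret sharing [19]. Secret sharing was used earlier to separate privacy models in [20].

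## 4 SampleFilter: Transferring an Algorithm Between Populations

Each client of the new population is sampled with a probability proportional to its value, and the sampled clients fill the input slots of $A$. This scales privacy losses of size at most one by the sampling probability. Rare large losses remain, and a filter removes them one output at a time.

> **Algorithm 1: SampleFilter**
>
> *Inputs:* records $x$; sampling probabilities $p_i$; for each set $R$ of clients, the output law $B_R(x)$ of $A$ when its slots are filled from $R$.
>
> *Notation:* $c=e^{\epsilon_0}$ and $p(D)=\sum_{i\in D}p_i$. The random set $R$ contains each $i$ independently with probability $p_i$. The radius $r\in[0,1]$ has density proportional to $e^{\Lambda r}$.
>
> **At server:**
>
> 1. For every output $y$, compute
> $$G(x)(y)=\mathbb E_r\ \min_{D:\ p(D)\le r}\ e^{c\,p(D)}\ \mathbb E_R\,B_{R\setminus D}(x)(y).$$
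> 2. Let $|G(x)|$ be the total mass. Output $y$ with probability $G(x)(y)/(|G(x)|+1/\Lambda)$, and a fixed default otherwise.

Sampling at client-specific rates is due to Jorgensen, Yu and Cormode [5]. Optimizing over deleted subsets is an idea from the shifted inverse mechanism [16] and from [15, 17]. Here it is applied to each output probability. The property that we need is that the filter adds a new guarantee while keeping all the subsampled ones, for all clients at once (Lemma 4).

## 5 Evaluation on Special Cases

For $\alpha>1$, call $\{(\epsilon,\mu^\alpha/\epsilon^{\alpha-1}):\mu\le\epsilon\le1\}$ the *power tail* of order $\alpha$. Its exposure is within a factor two of $\min\{1,\mu u^{-1/\alpha}\}$. The table gives the rate $\rho$ of Corollary 2 up to constants. All pairs satisfy $2^{-\Lambda}\le\delta\le\epsilon\le1$.

| Original demand | New demand | New clients per original client |
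|---|---|---|
| $(\epsilon,\delta)$ | $(\epsilon',\delta')$ | $\max\{1,\ \epsilon/\epsilon',\ 1/(\epsilon'+\delta'/\delta)\}$ |
| power tail of order $\alpha$ | power tail of order $\alpha'>\alpha$ | $\mu^{-(1-\alpha/\alpha')}$ |
| power tail of order $\alpha$ | $(\mu,\mu^\alpha)$ | $\mu^{-(1-1/\alpha)}$ |

**The interior of the curve matters:** In the last row, both demands allow total variation distance of order $\mu$, and both allow $\delta=\mu^\alpha$ at $\epsilon=1$. They still differ polynomially in value.

**Complementary clients do not cover for each other:** Let $z$ be the exposure of $(\epsilon,\delta)$ with $\delta\le\epsilon^2$. Consider two groups, with demands $(\epsilon^2,\delta)$ and $(\epsilon,\epsilon\delta)$. At every scale $u$, one of them has exposure at least $z(u)/2$. Yet each client has value $O(\epsilon)$, so the mixture also has value $O(\epsilon)$ per client.

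**Opting out:** An opt-out adds one to every $V_\Pi(z)$, exactly as a client demanding a single pair with $\epsilon=1$ does. Public data can make otherwise impossible tasks possible [21]. In Theorem 1, all of that extra power is accounted for by the number $o(\Pi)$.

## 6 Conclusion

Under the assumptions of Section 2, a sum over clients and a count of opt-outs decide, up to the factors in Theorem 1, when one population can replace another. Subsampling and one filter achieve every such replacement. It remains open whether the general factor can be reduced to $\mathrm{poly}(\Lambda)$, and what happens for private clients with unbounded $\epsilon$.

## Appendix: Organization & Contents

- Appendix A analyzes SampleFilter.
- Appendix B constructs the separating tasks.
- Appendix C combines the two to prove Theorem 1 and Corollary 2.
- Appendix D discusses limitations.

We use one standard tail bound. If $X$ is a sum of independent indicators or is hypergeometric, then $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$ [22].

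## A Theoretical Derivations for SampleFilter

### A.1 Exposure

By definition, $z(u)$ is nonincreasing, $uz(u)$ is nondecreasing, $z\ge2^{-\Lambda}$, and $z=1$ on $(0,2^{-\Lambda}]$.

**Lemma 3 (Demands and exposure).** *Let a client have exposure $z$.*

*(i) If $M$ meets its demand and $x,x'$ differ only in its record, then for all $E$ and $u$,*
$$M(x)(E)-M(x')(E)\le\min\{z(1),\ z(u)(M(x)(E)+u)\}.$$

*(ii) If $M$ is $(z(u)/4,\ uz(u)/4)$-DP for the client for every $u\in[2^{-\Lambda},1]$, then $M$ meets its demand.*

*Proof.* (i) Let $\mu=M(x)(E)>0$. A pair $(\epsilon,\delta)$ gives $M(x')(E)\ge e^{-\epsilon}(\mu-\delta)\ge\mu-\epsilon\mu-\delta$. The difference is also at most $\mu$, so it is at most $\mu z(\mu)$. By the two monotonicity properties, $\mu z(\mu)\le z(1)$ and $\mu z(\mu)\le z(u)\max\{\mu,u\}$.

(ii) Take a demanded pair. If $\epsilon>1$, use $u=2^{-\Lambda}$. If $\delta<\epsilon\le1$, use $u=\delta/\epsilon$, where $z(u)\le2\epsilon$. If $\epsilon\le\delta$, use $u=1$. The first inequality in the proof of (i) then bounds the total variation distance by $z(1)/2\le\delta$. ∎

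### A.2 The Filter

Let $B_R(x)$ be distributions that depend only on $(x_i)_{i\in R}$. Call $B$ *$(\epsilon,\delta)$-stable for $i$* if, for all $R$ and $x$, the laws $B_R(x)$ and $B_{R-i}(x)$ satisfy the DP inequality in both directions.

**Lemma 4 (Filter guarantees).** *Suppose that $B$ is $(\epsilon_0,\delta_i)$-stable for each $i$, and that all $p_i\le\Lambda^{-2}$. Then Algorithm 1 has the following properties.*

*(a) It is $(O(\Lambda p_i),\ O(\Lambda e^{-\Lambda}))$-DP for $i$.*

*(b) It is $(O(p_i\epsilon),\ O(\Lambda p_i\delta))$-DP for $i$ whenever $B$ is $(\epsilon,\delta)$-stable for $i$ with $\epsilon\le1$.*

*(c) On every $x$, its output is within total variation distance $1/\Lambda+O(\sum_ip_i\delta_i)$ of $\mathbb E_RB_R(x)$.*

*Proof.* Minima and inequalities between measures are pointwise. Let $S$ be the set of all clients. For $T\subseteq S$ put

$$g_T=\mathbb E_RB_{R\cap T},\qquad G^r_T=\min_{D\subseteq T,\ p(D)\le r}e^{cp(D)}g_{T\setminus D},\qquad G_T=\mathbb E_rG_T^r,$$

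so that $G=G_S\le g_S$. Since $1-p_i\ge e^{-cp_i}$, every nonnegative $f$ and every $D$ with $p(D)\le1$ satisfy

$$\mathbb Ef(R\setminus D)=\mathbb E[f(R)\mid R\cap D=\emptyset]\le e^c\,\mathbb Ef(R).\tag{1}$$

*Normalization.* Suppose that $G(x)$ and $G(x')$ satisfy the $(a,b)$-DP inequality in both directions. Adding mass $1/\Lambda$ at the default output preserves this. The new total masses $Z,Z'$ are at least $1/\Lambda$ and satisfy $Z'\le e^aZ+b$. Hence

$$M(x)(E)\le e^aM(x')(E)\,Z'/Z+b/Z\le e^{2a}M(x')(E)+(1+e^a)\Lambda b .$$

It therefore suffices to prove (a) and (b) for $G$, without the factor $\Lambda$ in the second parameter. Let $x,x'$ differ in record $i$, and write $p=p_i$.

(a) We have $G_S^r\ge(1-p)G^r_{S-i}$. For $i\notin D$, this follows from $g_T\ge(1-p)g_{T-i}$. For $i\in D$, compare with $D-i$. In the other direction, adding $i$ to $D$ gives $G_S^r\le e^{cp}G^{r-p}_{S-i}$ when $r\ge p$.

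Shifting $r$ by $p$ changes its density by the factor $e^{\Lambda p}$, and $\Pr[r<p]\le e^{-\Lambda}$. Thus

$$e^{-cp}G_{S-i}\le G_S\le e^{(c+\Lambda)p}G_{S-i}+e^{-\Lambda}g_S .$$

Since $G_{S-i}$ does not depend on $x_i$, (a) follows.

(b) For $R\not\ni i$, let $Q_R(x)=(1-p)B_R+pB_{R+i}(x)$. Stability gives

$$Q_R(x)(E)\le(1+2p\epsilon)B_R(E)+p\delta,\qquad Q_R(x')(E)\ge(1-p\epsilon)B_R(E)-p\delta .$$

So $d_R=(Q_R(x)-e^{4p\epsilon}Q_R(x'))_+$ has mass at most $3p\delta$. If $i\notin D$ and $p(D)\le1$, then (1) gives

$$g_{S\setminus D}(x)\le e^{4p\epsilon}g_{S\setminus D}(x')+e^c\,\mathbb Ed_{R-i}.$$

This holds trivially if $i\in D$. The error term does not depend on $D$, so $G(x)\le e^{4p\epsilon}G(x')+e^{2c}\,\mathbb Ed_{R-i}$.

(c) Let $v_{i,R}=\mathbf 1[i\in R]\,(B_R-cB_{R-i})_+$. The measure $\mathbb Ev_{i,R}$ has mass at most $p_i\delta_i$. For $i\in T$,

$$g_T\le e^{cp_i}g_{T-i}+\mathbb Ev_{i,R\cap T}.$$

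Delete the members of $D$ one at a time and apply (1). For every $D$ with $p(D)\le1$, this gives

$$g_S\le e^{cp(D)}g_{S\setminus D}+e^{2c}\sum_{i\in S}\mathbb Ev_{i,R}.$$

Therefore $|G|\ge1-e^{2c}\sum_ip_i\delta_i$. Both $g_S$ and the output law dominate $G/(1+1/\Lambda)$, which proves (c). ∎

### A.3 Simulation

**Lemma 5 (Simulation).** *Let $\Pi$ be admissible. Suppose that its private clients are split into a discarded set with $\sum z_i(1)\le1/\Lambda$ and at most $e^{\Lambda/16}$ classes. Class $\tau$ has $n_\tau$ clients, with exposures at most $\beta z_\tau$, where $z_\tau$ is an exposure and $\beta\ge1$.*

*Suppose that another population contains, disjointly, $o(\Pi)$ opt-outs and subpopulations $\Pi_\tau$ with $V_{\Pi_\tau}(z_\tau)\ge\beta\Lambda^3n_\tau$. Then it simulates $\Pi$ with error $O(1/\Lambda)$.*

*Proof.* Let $A$ meet the demands of $\Pi$. Fill the discarded slots with a fixed dummy record. By Lemma 3(i), this costs at most $1/\Lambda$ in total variation. Fill the opt-out slots with the reserved opt-outs, and treat their records as fixed.

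For $i\in\Pi_\tau$, choose $p_i\le w(z_i\mid z_\tau)/(\beta\Lambda^2)$ so that $\sum_{i\in\Pi_\tau}p_i=\Lambda n_\tau$. To define $B_R$, take the first $n_\tau$ members of $R\cap\Pi_\tau$ for each $\tau$, padding with dummies. Put their records in the slots of class $\tau$ in uniformly random order, and run $A$.

Removing $i\in\Pi_\tau$ from $R$ either does nothing or replaces the record in one uniformly random slot of class $\tau$. So $B$ is $(\epsilon_0,\bar\delta_\tau)$-stable for $i$, where $\bar\delta_\tau$ is the class average of the $\delta$'s in the definition of admissibility. Weighted by the $p_i$, these sum to $\Lambda\sum_\tau n_\tau\bar\delta_\tau\le1/\Lambda$. Each class needs padding with probability at most $e^{-\Lambda/8}$. Without padding, the selected records are i.i.d. from $P$. Lemma 4(c) now gives error $O(1/\Lambda)$.

For privacy, fix $i\in\Pi_\tau$ and $u\in[2^{-\Lambda},1]$. Put $\zeta=\beta z_\tau(u)$, so that $p_i\zeta\le z_i(u)/\Lambda^2$.

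- If $\zeta\le1/2$, Lemma 3(i) shows that $B$ is $(2\zeta,2\zeta u)$-stable for $i$. Lemma 4(b) gives parameters $(O(z_i(u)/\Lambda^2),\ O(uz_i(u)/\Lambda))$.
- If $\zeta>1/2$, then $p_i\le2z_i(u)/\Lambda^2$. Lemma 4(a) gives parameters $(O(z_i(u)/\Lambda),\ O(\Lambda e^{-\Lambda}))$, while $uz_i(u)\ge2^{-\Lambda}$.

For large $\Lambda$, Lemma 3(ii) applies. ∎

## B Theoretical Derivations for the Separating Tasks

A *grid* with $J$ steps is a sequence $1=u_0>u_1>\dots>u_J=2^{-\Lambda}$ of powers of two. In particular, $J\le\Lambda$. Its *tree* has $1/u_j$ nodes at depth $j$, and for $j<J$ each of them has $b_j=u_j/u_{j+1}$ children. We write $j(v)$ for the depth of $v$, and $v\preceq y$ if $v$ is $y$ or an ancestor of $y$. Throughout, $K=\Lambda^3$.

### B.1 Stable Weights on a Tree

**Lemma 6 (Stable weights).** *Fix a grid and integers $2^\Lambda\ge q_0\ge\dots\ge q_J\ge1$. There are sets $H_v$ of size $K^{J+2}q_{j(v)}$, each contained in the set of its parent, with root set $H$. There are also functions $h_y:2^H\to[0,1]$, one for each leaf $y$, such that:*

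1. *$h_y(H)=1$.*
2. *If $h_y(T)>0$, then $|T\cap H_y|>K$.*
3. *If $T$ and $T^+$ differ by one element, there are numbers $a_v\ge0$ with*
$$|h_y(T)-h_y(T^+)|\le\sum_{v\preceq y}a_v\quad\text{for all }y,\qquad\sum_vKq_{j(v)}a_v\le J+1 .$$

*Proof.* Put $n_j=K^{J+2}q_j$, $s_j=K^{J+1-j}q_j$ and $\kappa=\Lambda^2$. For large $\Lambda$, we have $n_j\le e^{\kappa/2}$.

All nodes of depth $j$ carry the same structure on the ground set $[n_j]$. Child $l$ is attached by an injection $\pi_{j,l}:[n_{j+1}]\to[n_j]$, chosen below. Composing injections defines the sets $H_v\subseteq H=[n_0]$. For $A\subseteq[n_j]$, write $A[l]=\pi_{j,l}^{-1}(A)$. Set $F_J=0$, and define recursively

$$F_j(A)=\sum_{l=1}^{b_j}\Phi_{j+1}(A[l]),\qquad \Phi_j(T)=\max\Big\{4s_j-|T|,\ \max_{A\subseteq T,\ |A|\ge s_j}\big(F_j(A)-|T\setminus A|\big)\Big\}.$$

We will choose the injections so that

$$F_j(A)\le s_j\quad\text{whenever }|A|\ge s_j.\tag{2}$$

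**Step 1: the potentials.** Suppose that (2) holds at depth $j$ and at all greater depths. We claim that $\Phi_j$ is nonincreasing and supermodular, with integer values in $[0,4s_j]$. Drop the subscript $j$. By induction, $F$ is nonnegative, nonincreasing and supermodular, because preimages commute with unions and intersections. The range of $\Phi$ follows from (2).

For monotonicity, let $T\subseteq T^+$, and let $A$ be a candidate for $T^+$. If $|A\cap T|\ge s$, then $A\cap T$ is a candidate for $T$ with at least the same value. Otherwise $|T^+\setminus A|\ge|T|-s$, so the value of $A$ is at most $2s-|T|\le\Phi(T)$. The first term of the maximum is clearly nonincreasing.

For supermodularity, put $f(A)=F(A)+|A|$ and

$$\Psi(T)=\Phi(T)+|T|=\max\Big\{4s,\ \max_{A\subseteq T,\ |A|\ge s}f(A)\Big\}.$$

The function $\Psi$ is nondecreasing. We need $\Psi(T_1)+\Psi(T_2)\le\Psi(T_1\cap T_2)+\Psi(T_1\cup T_2)$. This is clear if one term on the left equals $4s$. Otherwise, let $A_1,A_2$ be maximizers. If $|A_1\cap A_2|\ge s$, use the supermodularity of $f$. If not, (2) gives

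$$f(A_1)+f(A_2)\le2s+s+|A_1\cup A_2|\le4s+f(A_1\cup A_2),$$

which suffices.

**Step 2: the injections.** Let $\xi_j=16^{J-j}(u_j/u_J)e^{-K}$, so that $e^{-K}\le\xi_j\le1$ and $\xi_j=16b_j\xi_{j+1}$. By downward induction we ensure (2) together with

$$\mathbb E_T\,e^{\kappa\Phi_j(T)}\le1+\xi_j\quad\text{for a uniform }T\subseteq[n_j]\text{ of size }4s_j.\tag{3}$$

Both are trivial for $j=J$. For $j<J$, choose the injections independently and uniformly. Fix $A$ with $|A|\ge s_j$. The size of $A[l]$ is hypergeometric, with mean at least $n_{j+1}s_j/n_j=Ks_{j+1}$. Given its size, $A[l]$ is uniform. By Step 1 and (3) at depth $j+1$,

$$\mathbb E\,e^{\kappa\Phi_{j+1}(A[l])}\le1+\xi_{j+1}+e^{(4\kappa-K/8)s_{j+1}}\le1+2\xi_{j+1}.$$

Independence gives $\mathbb E\,e^{\kappa F_j(A)}\le1+\xi_j/4$. As $F_j$ is nonincreasing, it suffices to check (2) on sets of size $s_j$. So (2) fails with probability at most $2n_j^{s_j}e^{-\kappa s_j}<1/3$.

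For $|T|=4s_j$, the definition of $\Phi_j$ gives

$$e^{\kappa\Phi_j(T)}-1\le\sum_{A\subseteq T,\ |A|\ge s_j}e^{-\kappa|T\setminus A|}\big(e^{\kappa F_j(A)}-1\big).$$

The right side has expectation at most $(1+e^{-\kappa})^{n_j}\xi_j/4\le\xi_j/2$. By Markov's inequality, (3) fails with probability at most $1/2$. Hence some choice satisfies both (2) and (3).

**Step 3: trimming a set.** Fix a depth $j<J$ and drop the subscript. For $|T|\ge3s$ and $\theta\in[0,1]$, let

$$\psi_\theta(T)=\max_{A\subseteq T,\ |A|\ge s}\big(\theta F(A)-|T\setminus A|\big),$$

and let $T_\theta$ be the lexicographically first maximizer. By (2), $|T\setminus T_\theta|\le s$. As a function of $\theta$, $\psi_\theta(T)$ is a maximum of finitely many affine functions. Outside finitely many $\theta$, all maximizers therefore have the same size, and $\partial_\theta\psi_\theta(T)=F(T_\theta)$.

Let $T\subseteq T^+$. We claim that $T_\theta\subseteq T_\theta^+$ for all but finitely many $\theta$, and that

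$$\int_0^1\big(F(T_\theta)-F(T^+_\theta)\big)\,d\theta\le\Phi(T)-\Phi(T^+).\tag{4}$$

The set $T_\theta\cap T_\theta^+$ has size at least $|T|-2s\ge s$, so it is a candidate for $T$. The union is a candidate for $T^+$. Since $\theta F(A)+|A|$ is supermodular, the intersection is again a maximizer for $T$. It then has the same size as $T_\theta$, which proves the inclusion.

Since $\psi_0=0$, the integral equals $\psi_1(T)-\psi_1(T^+)$. If $\Phi(T^+)=\psi_1(T^+)$, then (4) is immediate. Otherwise $\Phi(T^+)=4s-|T^+|$, and

$$\Phi(T)-\Phi(T^+)\ge|T^+\setminus T|\ge\psi_1(T)-\psi_1(T^+).$$

**Step 4: the weights.** Put $\lambda_j(T)=(1-\Phi_j(T)/s_j)_+$. If $\lambda_j(T)>0$, then $|T|>3s_j$. At a leaf, let $h^{J}(T)=\lambda_J(T)$. For a leaf $y$ below child $l$ of a node of depth $j$, let

$$h^{j}_y(T)=\lambda_j(T)\int_0^1h^{j+1}_y(T_\theta[l])\,d\theta,$$

read as zero when $\lambda_j(T)=0$. Set $h_y=h^0_y$.

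If $\Phi_j(T)=0$, then $F_j(T)=0$ and $T_\theta=T$ for all $\theta<1$. By induction, $h^j_y(T)=1$. By (3) and integrality, $\Phi_0$ vanishes on some set, and hence on $H$. This proves property 1.

Trimming only removes elements, and $\lambda_J$ is positive only on sets larger than $3s_J>K$. This proves property 2.

For property 3, we prove the following by downward induction. If $T\subseteq T^+\subseteq[n_j]$ and $\Delta=\Phi_j(T)-\Phi_j(T^+)$, then there are weights on the subtree whose path sums bound $|h^j_y(T)-h^j_y(T^+)|$, and

$$\sum_vs_{j(v)}a_v\le(J-j+1)\Delta .$$

Give the top node weight $\Delta/s_j$, which bounds $\lambda_j(T^+)-\lambda_j(T)$. This suffices if $j=J$ or $\lambda_j(T)=0$. Otherwise, apply the induction hypothesis in each child to $T_\theta[l]\subseteq T^+_\theta[l]$, and average the resulting weights over $\theta$. The potential differences of the children sum to $F_j(T_\theta)-F_j(T_\theta^+)$. By (4), their weights contribute at most $(J-j)\Delta$, which completes the induction.

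At the root, adding one element gives $\Delta\le1$, because $\Psi$ is nondecreasing. Since $s_j\ge Kq_j$, property 3 follows. ∎

### B.2 A Task that Measures Value

**Lemma 7 (Tree task).** *Fix an exposure $z$ and a grid with $J$ steps, and put $L=\Lambda^{3J+18}$. For every real $n\ge L/z(1)$, there is a task with the following properties.*

*(a) Every population with $V(z)\ge n$ solves it with probability $0.9$.*

*(b) No population with $\sum_i\min_j z_i(u_j)/z(u_j)\le n/L$ solves it with probability $0.6$.*

*Proof.* Note that $L=K^{J+6}$. Apply Lemma 6 with $q_j=\lceil1/z(u_j)\rceil$, and call the elements of $H$ *labels*.

An instance consists of a sign $\omega_{y,S}$ for every leaf $y$ and every $S\subseteq H_y$ of size $K$. The secret of $y$ is $\sigma_y=\prod_S\omega_{y,S}$. A label $a$ *knows* $\omega_{y,S}$ if $a\in H_y\setminus S$. Any $K+1$ labels of $H_y$ together know all factors of $\sigma_y$, while any $K$ labels miss one.

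A record receives each particular label with probability $K/n$, and is blank otherwise. This is possible because $K|H|\le n$. A labeled record lists its label and the signs that the label knows. The record space allows arbitrary values for these signs. The correct outputs are the pairs $(y,\sigma_y)$.

**(a) The algorithm.**

1. Keep record $i$ with probability $w_i=w(z_i\mid z)$, and blank it otherwise.
2. Process the nonblank records in order, maintaining a pool. If the next record disagrees on some sign with a pool member, discard it together with the earliest such member. Otherwise, add it to the pool.
3. Let $T$ be the set of labels in the final pool. If $h_y(T)>0$, the pool determines a value $\hat\sigma_y$ by property 2, and we set $f_y=h_y(T)\hat\sigma_y$. Otherwise, set $f_y=0$.
4. Output a uniform leaf $y$ and a random sign with mean $0.9f_y$.

On data from an instance there are no disagreements. All labels appear, except with probability $|H|e^{-K}$. By property 1, the success probability is at least $0.9$.

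For privacy, we first note that blanking one record changes the final pool by at most one member. Just after that record is processed, the two pools differ by one member. Suppose that they are $Q$ and $Q+a$ when a later record arrives. Unless its earliest disagreement in $Q+a$ is with $a$, both pools make the same move. In the remaining case, $Q+a$ becomes $Q$, while $Q$ gains or loses one member.

The larger final pool is consistent, so the two pools agree on every secret that both determine. Hence $f_y$ changes by at most the change in $h_y$.

Now replace record $i$, and fix the coins of step 1. Nothing changes unless $i$ is kept. If it is kept, pass through the blank record and use property 3 twice. This gives weights with $\sum_vKq_{j(v)}a_v\le2(J+1)$ whose path sums bound the change in $f_y$.

Let $E$ be an event, and let $\mu=M(x')(E)$ be its unconditional probability. Every output has probability at least $0.05u_J$, so $u_J|E|\le20\mu$. A node $v$ has $2u_{j(v)}/u_J$ outputs below it. Given the coins, the probability of $E$ therefore changes by at most

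$$0.45\sum_va_v\min\{20\mu,\ 2u_{j(v)}\}\le\frac{18(J+1)}K\max_j\frac{\min\{\mu,u_j\}}{q_j}\le\max_jz(u_j)\min\{\mu,u_j\}.$$

Averaging over the coins multiplies this by $w_i$. For every pair $(\epsilon,\delta)$ demanded by $i$, we obtain

$$M(x)(E)-\mu\le\max_jz_i(u_j)\min\{\mu,u_j\}\le\epsilon\mu+\delta .$$

So all demands are met.

**(b) The lower bound.** Put $\tilde w_i=\min_jz_i(u_j)/z(u_j)$. Let $I_*$ consist of the clients with $\tilde w_i\ge1/K$. It contains all opt-outs, and $|I_*|\le Kn/L$. Put every other client in a class $I_j$ whose index $j$ attains its minimum. Such a client has $z_i(u_j)<1$, so it demands a pair with

$$\epsilon_i+\delta_i/u_j\le2z(u_j)\tilde w_i\le2/K .$$

For a node $v$ of depth $j$, let $D_v$ be the set of clients in $I_j$ whose label lies in $H_v$. Write $\epsilon(D_v)$ and $\delta(D_v)$ for the sums of their parameters, and let $\delta^*=\sum_v\delta(D_v)$. A client's label lies in $H_v$ with probability at most $2K^{J+3}/(nz(u_j))$. Consequently,

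$$\mathbb E\,\epsilon(D_v)\le4K^{-3},\qquad\mathbb E\,\delta^*\le4K^{-3}.$$

Let $\mathcal G$ be the event that $\epsilon(D_v)\le4/\Lambda^2$ for all nodes $v$, and that for each leaf $y$, fewer than $K$ clients of $I_*$ have labels in $H_y$.

Since $K\epsilon_i/2\le1$, we have $\mathbb E\,e^{K\epsilon(D_v)/2}\le e^{K\,\mathbb E\epsilon(D_v)}\le2$. The first condition thus fails at a given node with probability at most $2e^{-2\Lambda}$. The count in the second condition is binomial with mean at most $2K^{-2}$, so it reaches $K$ with probability at most $(2K^{-2})^K$. There are at most $2^{\Lambda+1}$ nodes, so $\Pr[\mathcal G]\ge1-O(1/\Lambda)$.

Fix labels for which $\mathcal G$ holds, and let $M$ meet the demands. Let $x^v$ be the dataset with $D_{v'}$ blanked for all $v'\preceq v$. Choose one output $o_y\in\{(y,1),(y,-1)\}$ for each leaf, and put

$$E_v=\{o_y:v\preceq y\},\qquad S_j=\sum_{j(v)=j}M(x^v)(E_v),\qquad S_{-1}=M(x)(E_{\rm root}).$$

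The events of the children of a node partition the event of that node. Blanking the members of $D_v$ one at a time gives

$$S_{j-1}\le e^{4/\Lambda^2}\Big(S_j+\sum_{j(v)=j}\delta(D_v)\Big),$$

and the same holds with $S_{j-1}$ and $S_j$ exchanged. With $\gamma=4(J+1)/\Lambda^2=O(1/\Lambda)$, it follows that

$$S_{-1}\le e^\gamma(S_J+\delta^*),\qquad S_J\le e^\gamma(S_{-1}+\delta^*).\tag{5}$$

Now choose all signs $\omega$ independently and uniformly. The sets $H_v$ are nested, so the only records left in $x^y$ with labels in $H_y$ belong to $I_*$. There are fewer than $K$ of them, so $\sigma_y$ is uniform and independent of $x^y$. Hence $S_J$ has the same expectation for $o_y=(y,\sigma_y)$ as for $o_y=(y,-\sigma_y)$.

Use the first inequality of (5) for the correct outputs and the second for the wrong ones. The success probability $q$, given the labels, satisfies $q\le e^{2\gamma}(1-q+2\delta^*)$. Averaging over the labels bounds the success probability by $1/2+O(1/\Lambda)<0.6$. ∎

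### B.3 A Task that Counts Opt-Outs

**Lemma 8 (Opt-outs cannot be replaced).** *If $\Pi'$ is admissible and $o(\Pi')<k$, there is a task that $k$ opt-outs solve with probability $0.9$ and that $\Pi'$ cannot solve with probability $0.6$.*

*Proof.* Let $P$ be uniform on an unknown $m$-element subset $U$ of $[m^2]$. Outputs are lists of $k$ points, and a list is correct if it consists of distinct points of $U$. The opt-outs succeed with probability at least $1-k^2/m$ by publishing their records.

Let $U$ be uniformly random, and let $\Pi'$ have $N$ clients. A correct output contains a point that no opt-out holds. If the record of a private client $i$ is replaced by a fixed one, the output contains $x_i$ with probability at most $k/m$. So the true output contains $x_i$ with probability at most $e^{\epsilon_0}k/m+\delta_i$. Given all records, a point that nobody holds lies in $U$ with probability at most $m/(m^2-N)$. As $m\to\infty$, the success probability is at most $\Lambda^{-2}+o(1)$. ∎

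## C Proof of the Characterization

**Lemma 9 (Coarsening).** *In each case of Theorem 1, the following hold with the parameters in the table, where $d=\lceil\sqrt{\Lambda\log\Lambda}\rceil$.*

*(i) The private clients of $\Pi$ split into at most $t$ classes, within which any two exposures differ by a factor of at most $\beta$.*

*(ii) For each exposure $z$ of a private client of $\Pi$, some grid with at most $J$ steps satisfies $\min_jz_i(u_j)/z(u_j)\le\beta\,w(z_i\mid z)$ for all $i\in\Pi'$.*

| Case | $J$ | $\beta$ | $t$ |
|---|---|---|---|
| general | $\lceil\Lambda/d\rceil$ | $2^{d+1}$ | $(\Lambda+1)^{J+1}$ |
| single pairs | $2$ | $4$ | $(\Lambda+1)^2$ |
| $k$ demands | $k+1$ | $2$ | $k$ |

*Proof.* For $u\le u'$, every exposure satisfies

$$z(u')\le z(u)\le(u'/u)\,z(u').\tag{6}$$

*General case.* Take $u_j=2^{-\min\{jd,\Lambda\}}$, and classify clients by the numbers $\lfloor\log_2z_i(u_j)\rfloor$. Both claims follow from (6).

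*Single pairs.* The exposure of $(\epsilon,\delta)$ satisfies $z(u)\le\min\{1,z(1)+\delta/u\}\le2z(u)$. Classifying by $\lfloor\log_2z(1)\rfloor$ and $\lfloor\log_2\delta\rfloor$ gives (i).

For (ii), use the grid $\{1,u_*,2^{-\Lambda}\}$, where $u_*$ is the power of two in $(\delta/2,\delta]$. Then $z(u_*)=1$. Let $\tilde w$ be the minimum ratio on the grid. By (6), $z_i(u)\ge\tilde w\min\{1,\epsilon\}$ and $z_i(u)\ge\tilde w\min\{1,\delta/u\}/2$. Hence $\tilde wz(u)\le3z_i(u)$ for all $u$.

*At most $k$ demands.* Use one class per demand. For each demand of $\Pi'$, put in the grid a power of two in $[2^{-\Lambda},1]$ that minimizes $z_i/z$ among such points. Then (6) gives (ii). ∎

**Proof of Theorem 1.** Choose the integer $C$ so that $\Gamma\ge t\beta^2\Lambda^{3J+18}$ in each case of Lemma 9. For large $\Lambda$, we also have $t\le e^{\Lambda/16}$.

(a) Let class $\tau$ have $n_\tau$ members, and let $z_\tau$ be the exposure of one of them. Then $V_\Pi(z_\tau)\ge n_\tau/\beta$. Discard the classes with $z_\tau(1)V_\Pi(z_\tau)<1/\Gamma$. Their members have $\sum z_i(1)\le t\beta^2/\Gamma\le1/\Lambda$.

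Every other class has $V_{\Pi'}(z_\tau)\ge n_\tau/\beta$ by the covering condition. Give it $\beta^2\Lambda^3$ copies of $\Pi'$, and reserve one further copy for the opt-outs. This uses at most $\Gamma$ copies, and Lemma 5 applies.

(b) If $o(\Pi')<o(\Pi)$, use Lemma 8. Otherwise, some exposure $z$ of a private client of $\Pi$ has $V_{\Pi'}(z)<V_\Pi(z)$ and $z(1)V_\Pi(z)\ge1/\Gamma$. Take the grid from Lemma 9(ii), let $L$ be as in Lemma 7, and put $n=\Gamma^2V_\Pi(z)$. Then $n\ge L/z(1)$, the population $\Gamma^2\Pi$ has value $n$, and

$$\sum_{i\in\Pi'}\min_j\frac{z_i(u_j)}{z(u_j)}\le\beta V_{\Pi'}(z)\le\frac{\beta n}{\Gamma^2}\le\frac nL .$$

Lemma 7 gives the task. ∎

**Proof of Corollary 2.** Since $w(z'\mid z)=1/\rho$, the first claim is Lemma 5 with one class and $\beta=1$. For the second, let $u_*$ minimize $z'/z$ among the powers of two in $[2^{-\Lambda},1]$. By (6), this minimum is at most $2/\rho$. Apply Lemma 7 to the grid $\{1,u_*,2^{-\Lambda}\}$, for which $L\le\Lambda^{24}$. ∎

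## D Broader Impact & Limitations

The values studied here are worst-case over tasks. For a particular problem, such as mean estimation, a strict client may be worth much more than $w$ indicates. The separating tasks are artificial and have very long records, so these rates should not by themselves be used to price privacy or to exclude clients.

SampleFilter needs the exact output probabilities of the original algorithm and minimizes over exponentially many sets. It establishes what is statistically possible, and it is not a practical training method. The analysis also assumes that demands are public and independent of the data, which excludes the skewed opt-out experiment of [3]. Finally, it does not cover demands with $\delta=0$ exactly, or protocols that send a separate confidential model to each client.
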